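\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Quantization with Sublinear Communication\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine holds $x\in\R^d$ and broadcasts $b$ bits. Every machine whose own vector is within distance $1$ of $x$ must then output \emph{the same} approximation of $x$. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh based distributed mean estimation on this task. For $b\ll d$ they obtained Euclidean error $O(d/b)$, and left open whether this can be done efficiently.

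We show that it can. We give a deterministic quantizer with the optimal error $O(d/b)$ for every $b$ between $\log^2d$ and $d$, whose encoder and decoder both run in time polynomial in $d$. With shared randomness, the same construction serves an arbitrary unknown set of receivers, at a cost governed by the Gaussian width and the radius of that set. It follows that every norm, in suitable coordinates, has a polynomial-time quantizer within a factor $O(\log d)$ of optimal. The factor is constant for each $\ell_p$ with $1<p<\infty$. The construction replaces the Voronoi cell of a lattice by a recursively rounded cube, which has the isoperimetry of a ball but can be searched by divide and conquer.
\end{abstract}

\section{Introduction}

In distributed mean estimation, $n$ machines hold vectors in $\R^d$ and want a common estimate of their average. Davies et al.~\cite{DGMAA} showed that the error need depend only on how far apart the inputs are, however large their norms. In their method a sender rounds its input to a lattice point and transmits only a short \emph{color} of that point. Each receiver uses its own input to decide which point of that color was meant.

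Their optimal bounds use lattices for which no fast algorithms are known. With a few bits per coordinate, a randomly rotated cubic lattice is a good substitute. With $o(d)$ bits in total, there has been no substitute. The sublinear scheme of \cite[Section 7]{DGMAA} needs both a nearly round Voronoi cell and a search through a random coloring. Its authors could only simulate its variance, and they left an efficient version to future work \cite[Experiment 4]{DGMAA}.

\paragraph{Contributions.} We solve this problem and extend the solution beyond Euclidean balls.
\begin{itemize}
\item We attain the trade-off of \cite{DGMAA}, which is optimal, with deterministic polynomial-time encoding and decoding. The overhead is $O(\log^2d)$ bits.
\item With shared randomness, one polynomial-time quantizer adapts to the geometry of the receivers without knowing it. When $\log n\le b$, this improves the variance bound of \cite{DGMAA} from $(d/b)^2$ to $d/b$, in units of the squared input distance.
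\item We obtain polynomial-time quantizers with sublinear communication for all norms, optimal up to a logarithmic factor in general and up to a constant in many cases.
\end{itemize}

\subsection{Problem Definitions and Discussion}

A \emph{quantizer} has an encoder, which maps $x\in\R^d$ to a point $z\in\R^d$ and a message, and a decoder, which maps the message and a vector $\tilde x\in\R^d$ to a point. We say that $\tilde x$ \emph{decodes} if that point is $z$. No bound on the norm of $x$ is assumed. All our bounds on message length hold in the worst case.

In \textsc{MeanEstimation}, machine $i$ holds $x_i$, and all machines know a bound $y\ge\max_{i,j}\|x_i-x_j\|$. They must all output the same unbiased estimate $\mathit{EST}$ of $\mu=\frac1n\sum_i x_i$. Its variance is $\E\|\mathit{EST}-\mu\|^2$. An algorithm \emph{succeeds with probability $p$} if there is such an estimate that all machines output with probability at least $p$.

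\paragraph{Computational Model.} Inputs are real, and running time counts arithmetic operations, comparisons and square roots, together with the rounding of vectors to a grid. Randomized algorithms may draw uniform and Gaussian variables. Throughout, $c\ge1$ is an arbitrary fixed integer on which implied constants may depend, and $d\ge2$.

\paragraph{Vector Norms.} We write $B$ for the Euclidean unit ball and $g$ for a standard Gaussian vector. A bounded set $T$ has radius $\rad(T)=\sup_{v\in T}\|v\|_2$ and Gaussian width $w(T)=\E\sup_{v\in T}\langle g,v\rangle$. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, put
\[\kappa=\tfrac1d\,(\E\|g\|^2)^{1/2}(\E\|g\|_*^2)^{1/2}\ge1 .\]
Standard computations give $\kappa=O_p(1)$ for $\ell_p$ with $1<p<\infty$, $\kappa=O(\sqrt{\log d})$ for $\ell_1$, and $\kappa=O(1)$ for all Schatten norms of square matrices. By theorems of Figiel and Tomczak-Jaegermann and of Pisier \cite{Pisier}, every norm has $\kappa=O(\log d)$ after a linear change of coordinates. We assume that a general norm is given by an evaluation oracle in the chosen coordinates, along with the number $\E\|g\|_*$.

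\subsection{Related Work}

Mayekar et al.~\cite{WZ} give efficient low-rate estimators with side information. Their estimate depends on the receiver's vector, so different receivers obtain different outputs. For exact agreement with one fixed receiver, the sampling protocol of Braverman and Rao \cite{BR} communicates about the relative entropy between the two parties' distributions, but takes exponential time in our setting.

Dunkelman et al.~\cite{Dunkelman} study deterministic rounding with side information. They show that $\log_2(d+1)$ bits are necessary and sufficient for some positive tolerance. A deterministic quantizer also induces a \emph{consistent hash}: a partition into cells of diameter $\Gamma$ such that each set of diameter $1$ meets at most $2^b$ cells. The optimal value $\Gamma=O(d/b)$ is attained in \cite{Filtser,Czumaj}, in exponential time. The faster constructions are based on cubes, and give $\Gamma=O(d^{3/2})$ for $b=O(\log d)$ \cite{Czumaj} and $\Gamma=O((d/b)^{3/2})$ in general \cite{Dynamic}. Even a fast optimal partition would not by itself give a fast decoder, since the receiver would still face $2^b$ candidate cells. To our knowledge, no polynomial-time quantizer with error $O(d/b)$ was known throughout the sublinear range.

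We borrow several techniques. Merging and filtering lists along a tree is the idea of Wagner's generalized birthday algorithm \cite{Wagner}. Fixing one hash function per level by search follows Nisan \cite{Nisan}. Correcting block fingerprints from the top of a tree downwards comes from the document exchange protocol of Irmak, Mihaylov and Suel \cite{IMS}. The link between stable rounding and cells of small surface area is developed in \cite{KORW,Naor}. What is new is a cell for which these techniques together lose only a constant factor, and the analysis of its decoder.

\section{Our Results}

\subsection{Quantization in Polynomial Time}

\begin{theorem}\label{thm:det}
For all $q,\epsilon>0$ there is a deterministic quantizer with messages of
\[O\big(d\log(1+q)+\log^2d\big)\]
bits, such that $\|z-x\|_2\le\epsilon$ and every $\tilde x$ with $\|\tilde x-x\|_2\le q\epsilon$ decodes. Encoding and decoding take time $\poly(d,\log(2+q))$. With shared randomness, one can have $\E z=x$ as well, while the other guarantees still hold with certainty.
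\end{theorem}

The sublinear case is $q=b/d$. Theorem~\ref{thm:det} protects against a whole ball of receivers. A smaller set of receivers can be allowed to lie much further away.

\begin{theorem}\label{thm:width}
Let $\log d\le b=O(d)$. There is a $\poly(d)$-time quantizer with shared randomness and $O(b)$-bit messages such that, for every $x$:
\begin{enumerate}
\item The error $z-x$ has a rotation-invariant distribution, and always $\|z-x\|_2=O(\sqrt d)$.
\item For every set $T$ with $w(T)\le b$ and $\rad(T)\le\sqrt b$, with probability at least $1-d^{-c}$, all points of $x+T$ decode.
\end{enumerate}
The quantizer does not depend on $T$.
\end{theorem}

\begin{theorem}\label{thm:norm}
Let $\|\cdot\|$ be any norm, $y>0$ and $\log^2d\le b\le d$. There is a quantizer with shared randomness, $O(b)$-bit messages and running time $\poly(d,\log\kappa)$ such that, for every $x$,
\[\E z=x,\qquad (\E\|z-x\|^2)^{1/2}=O(\kappa\,yd/b),\]
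and with probability at least $1-d^{-c}$, all $\tilde x$ with $\|\tilde x-x\|\le y$ decode.
\end{theorem}

There are two main obstacles. To describe them, scale the error to be of order $\sqrt d$, so that $b$ bits should tolerate a displacement of $b/\sqrt d$.

\paragraph{Challenge 1: Rounding.} Enlarging a cell by $b/\sqrt d$ should multiply its volume by only $e^{O(b)}$. A ball has this property and a cube does not, but it is the product structure of the cube that makes rounding easy. We alternate between squaring a cell and adding a small ball to it. The added balls keep the volume growth optimal. They are also so small that all codewords near a vector can be found from polynomially many codewords near each of its halves.

\paragraph{Challenge 2: Decoding.} A receiver cannot enumerate $2^b$ candidates. In a block of $m$ coordinates, however, it can enumerate them if the displacement in that block is at most $(\log d)/\sqrt m$. At depth $i$ of the tree of blocks, this fails for at most $\min\{2^i,k^22^{-i}\}$ blocks, where $k=b/\log d$. These numbers sum to $O(k)$, and each failure can be repaired with $O(\log d)$ bits.

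\subsection{Upper Bounds}

\begin{theorem}\label{thm:me}
Let $\log^2d\le b\le d$. Using shared randomness, \textsc{MeanEstimation} can be solved with $O(b)$ bits and polynomial time per machine, with any of the following variances:
\begin{itemize}
\item $O(y^2d^2/b^2)$ under $\ell_2$, always succeeding;
\item $O\big(y^2\frac db(1+\frac{\log n}b)\big)$ under $\ell_2$, succeeding with probability $1-d^{-c}$;
\item $O(\kappa^2y^2d^2/b^2)$ under any norm, succeeding with probability $1-d^{-c}$, for every $n$.
\end{itemize}
\end{theorem}

\subsection{Lower Bounds}

The next bound shows that Theorem~\ref{thm:det} is optimal up to its additive term, and Theorem~\ref{thm:norm} up to the factor $\kappa$, even among quantizers with unlimited running time. It is a standard volume argument (compare \cite{Dunkelman,Filtser}), included for completeness.

\begin{theorem}\label{thm:lb}
Fix a norm and a measurable quantizer with at most $2^b$ messages, possibly with shared randomness. Suppose that for every $x$, with probability at least $\frac12$, both $\|z-x\|\le\epsilon$ and all $\tilde x$ with $\|\tilde x-x\|\le q\epsilon$ decode. Then $b\ge d\log_2(1+q)-1$.
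\end{theorem}

\section{Quantization Method}\label{sec:quant}

In this section and the next, we assume that $d=2^D$ exceeds a large constant. The general case follows by padding inputs with zeros and projecting the output back. For $0\le j\le D$, split the coordinates into consecutive blocks of length $2^j$. These blocks are the \emph{nodes of level $j$} of a binary tree. We write $x_u$ for the restriction of $x$ to the node $u$.

\subsection{The Cell}

\begin{definition}
Let $A_j=\min\{D,(j+1)^2\}$. Define convex bodies $K_j\subset\R^{2^j}$ by
\[K_0=[-1,1],\qquad K_{j+1}=(K_j\times K_j)+A_j2^{-j/2}B .\]
The \emph{excess} of $r\in\R^{2^j}$ is $h(r)=2^{j/2}\dist(r,K_j)$, with Euclidean distance. For $\tau\ge0$, put $\omega_j(\tau)=\vol\{r\in\R^{2^j}:h(r)\le\tau\}$.
\end{definition}

The excess is convex and $2^{j/2}$-Lipschitz. It is computed by the recursion
\begin{equation}\label{eq:rec}
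h(r,r')=\sqrt2\,\max\Big\{0,\ \sqrt{h(r)^2+h(r')^2}-A_j\Big\},\qquad r,r'\in\R^{2^j}.
\end{equation}

\begin{lemma}\label{lem:cell}
The following hold for $0\le j\le D$.
\begin{enumerate}
\item[(a)] $K_j\subseteq10\cdot2^{j/2}B$.
\item[(b)] $\omega_j(\tau+\sigma)\le e^{5\sigma}\omega_j(\tau)$ for $\tau,\sigma\ge0$. Consequently $\int e^{-6h}\le6\vol K_j$.
\item[(c)] If $\tau\ge4D$ and a vector has excess at most $\tau$, then so do both of its halves.
\item[(d)] If $r\in\R^d$ has $h(r)\le\beta$, then at most $(\beta/D)^22^{j-D}$ nodes $u$ of level $j$ have $h(r_u)>5D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The radii satisfy $R_{j+1}=\sqrt2R_j+A_j2^{-j/2}$. Hence
\[2^{-j/2}R_j\le1+2^{-1/2}\textstyle\sum_{i\ge0}(i+1)^22^{-i}=1+12/\sqrt2<10 .\]

(b) The function $V(t)=\vol(K_j+tB)$ is a polynomial by Steiner's formula, and is log-concave on $[0,\infty)$ by the Brunn--Minkowski inequality. Put $a_j=V'(0)/V(0)$. Log-concavity gives $V''/V'\le V'/V\le a_j$. So both $V$ and $V'$ grow by a factor at most $e^{a_js}$ over any interval of length $s$.

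Now let $W(t)=\vol(K_j\times K_j+tB)$. Integrating over the distances of the two halves from $K_j$,
\[W(t)=V(0)^2+2V(0)\int_0^tV'(s)\,ds+\iint_{\substack{s,s'\ge0\\ s^2+s'^2\le t^2}}V'(s)V'(s')\,ds\,ds' .\]
For $\lambda\ge1$, substitute $(s,s')\mapsto(\lambda s,\lambda s')$ in the formula for $W(\lambda t)$. Since $s+s'\le\sqrt2t$, we obtain
\[W(\lambda t)\le\lambda^2e^{\sqrt2a_j(\lambda-1)t}\,W(t).\]
Differentiating at $\lambda=1$ gives $W'(t)/W(t)\le\sqrt2a_j+2/t$. At $t=A_j2^{-j/2}$ the left side equals $a_{j+1}$, so
\[2^{-(j+1)/2}a_{j+1}\le2^{-j/2}a_j+\sqrt2/A_j .\]
We have $a_0=1$ and $\sum_{j<D}1/A_j\le1+\pi^2/6$. Therefore $a_j\le5\cdot2^{j/2}$, which is the first claim. The second follows from $\int e^{-6h}=\int_0^\infty6e^{-6\tau}\omega_j(\tau)\,d\tau$.

(c) By \eqref{eq:rec}, each half has excess at most $\tau/\sqrt2+D\le\tau$.

(d) Write $r=r'+v$ with $r'\in K_D$ and $\|v\|_2\le\beta/\sqrt d$. By (c), $h(r'_u)\le4D$ for every $u$. So $h(r_u)>5D$ forces $\|v_u\|_2^2>D^22^{-j}$. These squared norms sum to at most $\beta^2/d$ over the level.
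\end{proof}

Write $X\approx_\eta Y$ for $e^{-\eta}Y\le X\le e^\eta Y$. Call a measure $\nu$ on $\R^{2^j}$ \emph{$(\rho,\eta)$-regular} if $\nu\{h\le\tau\}\approx_\eta\rho\,\omega_j(\tau)$ for all $\tau\in[0,6D]$.

\begin{lemma}\label{lem:product}
The product of two $(\rho,\eta)$-regular measures on $\R^{2^j}$ is $(\rho^2,2\eta)$-regular. Moreover, the numbers $\vol K_j$ can be computed within a factor $1+O(1/d)$ in deterministic time $\poly(d)$.
\end{lemma}

\begin{proof}
Let $\tau\le6D$. By \eqref{eq:rec} and Lemma~\ref{lem:cell}(c), each nonempty section of $\{(r,r'):h(r,r')\le\tau\}$ has the form $\{h\le\tau'\}$ with $\tau'\le6D$. Using Fubini's theorem, replace the two factors, one at a time, by $\rho$ times Lebesgue measure. This proves the first claim.

For the second, maintain the distribution of $h$ under a $(1,\eta_j)$-regular measure, as a table supported on multiples of $d^{-2}$ in $[0,6D]$. To go up one level, form the product, apply \eqref{eq:rec}, round excesses up to the grid, and keep $O(D)$ significant bits of each mass. Lemma~\ref{lem:cell}(b) gives $\eta_0=O(d^{-2})$ and $\eta_{j+1}\le2\eta_j+O(d^{-2})$.
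\end{proof}

\subsection{The Codebook}

Fix the parameters
\[N=d^{c+6},\qquad \Lambda=24Ne^{120D},\qquad M=\lceil d^{c+3}\Lambda\rceil,\qquad\text{and a prime }Q\in[dM^2,2dM^2].\]
All of them are polynomial in $d$. Codewords have coordinates in the grid $\frac1N\Z$. The \emph{fingerprint} of a grid vector $z$ under a \emph{key} $\gamma\in\F_Q$ is
\[\phi_\gamma(z)=\textstyle\sum_i(Nz_i)\gamma^{i-1}\bmod Q .\]
Two distinct grid vectors at distance less than $Q/N$ have equal fingerprints under at most $d$ keys. We only compare vectors $z,z'$ for which $h(x-z),h(x-z')\le6D$ for some $x$. By Lemma~\ref{lem:cell}(a), these are always close enough.

Each node $u$ has a codebook $Z_u$. For a leaf, $Z_u=\frac1N\Z$. A node $u$ of level $j\ge1$, with children $u'$ and $u''$, has a \emph{seed} $(\alpha,\alpha',\gamma)\in\F_Q^3$, and
\[Z_u=\big\{z\in Z_{u'}\times Z_{u''}:\ (\alpha\phi_\gamma(z)+\alpha')\bmod Q\in\{0,\dots,\pi_jQ-1\}\big\}.\]
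Define nominal densities by $\rho_0=N$ and $\rho_j=\pi_j\rho_{j-1}^2$. We choose the rates $\pi_j\in(0,1)$ to be multiples of $1/Q$ such that
\begin{equation}\label{eq:density}
N\le\rho_j\vol K_j\le4N .
\end{equation}
This is possible inductively. Indeed, $K_{j-1}^2\subseteq K_j\subseteq\{h\le D\}^2$ gives $N^2\le\rho_{j-1}^2\vol K_j\le16N^2e^{10D}\le Q$. By Lemma~\ref{lem:product}, the rates can be found in polynomial time.

The \emph{list} of $x$ at the node $u$, with threshold $\tau$, is
\[\cL_u(x,\tau)=\{z\in Z_u:h(x_u-z)\le\tau\}.\]
For $\tau\ge4D$, Lemma~\ref{lem:cell}(c) gives $\cL_u(x,\tau)\subseteq\cL_{u'}(x,\tau)\times\cL_{u''}(x,\tau)$. So a list can be computed by examining all pairs from the lists of the children.

Fix $x$. The \emph{candidates} at a node $u$ of level $j\ge1$ are the $z\in Z_{u'}\times Z_{u''}$ with $h(x_u-z)\le6D$. Sort them by excess, breaking ties lexicographically. Put $\delta=1/(4d)$. Call $u$ \emph{good} if, for every prefix of length $l\ge N/(2\pi_j)$, the number of its members that lie in $Z_u$ is $\approx_\delta\pi_jl$. Leaves are always good.

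\begin{lemma}\label{lem:good}
Suppose that all nodes strictly below $u$ are good. Then a uniformly random seed makes $u$ good with probability at least $1-d^{-c-2}$. If $u$ is good, then
\[|\cL_u(x,0)|\ge N/2\qquad\text{and}\qquad|\cL_u(x,6D)|\le M .\]
\end{lemma}

\begin{proof}
Suppose first that $u$ is good and has level $j$. We show by induction that the counting measure of $x_u-Z_u$ is $(\rho_j,(2^{j+1}-1)\delta)$-regular. For a leaf, this holds because an interval of length $l\ge2$ contains $Nl\pm1$ grid points. For $j\ge1$, by Lemma~\ref{lem:product}, the candidates of excess at most $\tau$ form a prefix of length
\[l\approx_{(2^{j+1}-2)\delta}\rho_{j-1}^2\,\omega_j(\tau).\]
Since $2^{j+1}\delta\le\frac12$, \eqref{eq:density} shows that $l\ge N/(2\pi_j)$. Goodness then completes the induction. The two size bounds follow from \eqref{eq:density} and Lemma~\ref{lem:cell}(b), as $8Ne^{30D}\le M$.

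Now let the seed of $u$ be random. By the bound for the children, there are at most $M^2$ candidates. Each is kept with probability $\pi_j$. Two candidates are kept independently whenever $\gamma$ gives them different fingerprints, so both are kept with probability at most $\pi_j^2+\pi_jd/Q$. The number kept in a prefix of length $l$ therefore has mean $\pi_jl\ge N/2$ and variance at most $\pi_jl+l^2\pi_jd/Q\le2\pi_jl$. By Chebyshev's inequality, its relative deviation exceeds $\delta/4$ with probability at most $64/(\delta^2N)$.

By monotonicity, it suffices to control $O(\delta^{-1}\log M)$ prefix lengths, with consecutive ratios at most $1+\delta/4$. The failure probability is $O(d^3D/N)\le d^{-c-2}$.
\end{proof}

\subsection{Encoding Procedure}\label{sec:enc}

The encoder selects a codeword $z\in\cL_{\rm root}(x,0)$, so that $x-z\in K_D$. Note that $z_u\in Z_u$ for every node $u$. Each node also has a key $\gamma_u$, separate from its seed, and we put $f_u=\phi_{\gamma_u}(z_u)$. The proofs of Theorems~\ref{thm:det} and~\ref{thm:width} will specify how seeds, keys and $z$ are chosen.

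We use Reed--Solomon syndromes. For $f\in\F_Q^l$ with $l<Q$, the $2k$ values $\sum_{i=1}^li^af_i$, $0\le a<2k$, allow $f$ to be recovered in polynomial time from any vector that differs from it in at most $k$ places \cite{MS}. Given a parameter $\beta=O(d)$, put
\[t_j=(\beta/D)^22^{j-D},\qquad k_j=\big\lfloor\min\{2^{D-j},4t_j\}\big\rfloor .\]
The \emph{color} of $z$ consists of $f_{\rm root}$ and, for each $1\le j\le D$, the first $4k_j$ syndromes of the vector of fingerprints $f_u$ at level $j-1$. Summing two geometric series gives $\sum_jk_j\le8\beta/D$. Since $\log Q=O(D)$, the color has $O(\beta+D)$ bits.

\subsection{Decoding Procedure}

The decoder knows the seeds, the keys, the color and $\tilde x$. It proceeds as follows.
\begin{enumerate}
\item Compute the lists $\cL_u(\tilde x,5D)$ from the leaves upwards. \emph{Abandon} a node if one of its children was abandoned or if its list has more than $M$ members.
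\item For $j=D,\dots,1$, knowing the fingerprints of level $j$, do the following. At each node $u$ of that level, guess $z_u$ to be the first member of its list with fingerprint $f_u$, or zero if none is available. Compute the fingerprints of both halves of every guess. Correct them using the syndromes of level $j-1$.
\item The fingerprints of the leaves are $Nz\bmod Q$. Output the nearest grid vector to $\tilde x$ with these residues.
\end{enumerate}
If a correction fails, the decoder outputs $\tilde x$. The running time is always polynomial.

Call a node $u$ \emph{faulty} if it is abandoned, if its list misses $z_u$, or if its list contains both $z_u$ and another vector with fingerprint $f_u$.

\begin{lemma}\label{lem:decode}
If $\|\tilde x-z\|_\infty<Q/(2N)$ and each level $j\ge1$ has at most $4t_j$ faulty nodes, then $\tilde x$ decodes.
\end{lemma}

\begin{proof}
Suppose that the fingerprints of level $j$ are known, as they are for $j=D$. Every node that is not faulty is guessed correctly. So at most $k_j$ guesses are wrong, and at most $2k_j$ fingerprints of level $j-1$ are wrong. The syndromes correct them. By induction the decoder learns $Nz\bmod Q$, and the distance assumption identifies $z$.
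\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
First let $q\le2$. Scale so that $\epsilon=10\sqrt d$ and set $\beta=10qd$, so that $q\epsilon=\beta/\sqrt d$.

Working upwards, the encoder finds one seed per level that makes all nodes of that level good. Such a seed exists by Lemma~\ref{lem:good} and a union bound, and can be found by trying all $Q^3$ seeds. Let $z$ be the lexicographically first member of $\cL_{\rm root}(x,0)$. Then $\|z-x\|_2\le\epsilon$ by Lemma~\ref{lem:cell}(a).

Next, the encoder finds a single key that distinguishes $z_u$ from all other members of $\cL_u(x,6D)$, for every $u$. At most $2d\cdot M\cdot d<Q$ keys fail to do so. It sends the $D$ seeds, this key and the color of $z$, using $O(\beta+D^2)$ bits.

Let $\|\tilde x-x\|_2\le\beta/\sqrt d$. Call a node $u$ of level $j$ \emph{near} if $2^{j/2}\|\tilde x_u-x_u\|_2\le D$. At most $t_j$ nodes of level $j$ are not near. For a near node, since $h(x_u-z_u)\le4D$,
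\[z_u\in\cL_u(\tilde x,5D)\subseteq\cL_u(x,6D).\]
Its descendants are near too, so none of their lists exceeds size $M$. Hence near nodes are not faulty, and Lemma~\ref{lem:decode} applies.

For $q>2$, run the scheme with ratio $2$ at the errors $2^i\epsilon$, for $i=\lceil\log_2q\rceil-1,\dots,0$. Each decoded point serves as the decoding vector for the next run, and each run costs $O(d)$ bits.

Finally, we remove the bias, which needs to be done only in the last run. The error $z-x$ is periodic in $x$ modulo $\frac QN\Z^d$. Draw a shared uniform $\theta\in[0,Q/N)^d$ and a shared random sign $\sigma$. Apply the scheme to $\sigma x+\theta$ and $\sigma\tilde x+\theta$, and undo the transformation. The resulting error is $\sigma$ times a vector whose law does not depend on $\sigma$, so it has mean zero.
\end{proof}

\section{Guarantees in Terms of Gaussian Width}

Theorem~\ref{thm:width} allows displacements of length $\sqrt b$, far more than $b/\sqrt d$. We first show that the volume growth of $K_D$ already forces it to be stable under random displacements of this length.

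\begin{lemma}\label{lem:heat}
If $r$ is uniform in $K_D$ and independent of $g$, then for every $s>0$,
\[\E\exp h(r+\sqrt s\,g)\le6e^{7+3.5sd}.\]
\end{lemma}

\begin{proof}
Let $\psi=7\sqrt{1+h^2}$. If $p(x)$ denotes $x$ minus its projection onto $K_D$, then $\nabla\psi=7d\,p/\sqrt{1+d\|p\|_2^2}$. This is Lipschitz and has norm at most $7\sqrt d$. Let $\mathcal W$ be a standard Brownian motion, and consider the Langevin diffusion
\[dX_t=d\mathcal W_t-\tfrac12\nabla\psi(X_t)\,dt,\qquad X_0=r .\]
It preserves the measure $e^{-\psi}dx$. The density of $X_0$ is at most $e^{7-\psi}/\vol K_D$, so the same is true of $X_s$. As $\psi\ge7h$, Lemma~\ref{lem:cell}(b) gives $\E e^{h(X_s)}\le6e^7$. Also $\|X_s-r-\mathcal W_s\|_2\le3.5s\sqrt d$, and hence $h(r+\mathcal W_s)\le h(X_s)+3.5sd$.
\end{proof}

To pass from one displacement to a set of them, we use a form of Chevet's inequality, transferred to rotations by the method of Marcus and Pisier. See \cite{LT} for the Gaussian tools.

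\begin{lemma}\label{lem:rotate}
Let $U$ be a uniformly random orthogonal matrix, and let $w(T)\le b$ and $\rad(T)\le\sqrt b$. There is $s\le6b/d$, depending only on $b$ and $d$, such that every convex $L$-Lipschitz function $F:\R^d\to\R$ satisfies
\[\E\exp\sup_{v\in T}F(Uv)\le\exp\Big(\E F(\sqrt s\,g)+\frac{3Lb}{\sqrt d}+\frac{2L^2b}d\Big).\]
\end{lemma}

\begin{proof}
Let $G$ be a $d\times d$ standard Gaussian matrix, with polar decomposition $G=US$. The two factors are independent, and $\E S=aI$ for a scalar $a$. We have $\E\tr S^2=d^2$ and $\E\tr S^4=d^2(2d+1)\le3d^3$, so H\"older's inequality gives $a\ge\sqrt{d/3}$.

The function $\Phi(G)=\sup_{v\in T}F(Gv/a)$ is convex, and is $(L\sqrt b/a)$-Lipschitz in the Frobenius norm. Since $\E[G\mid U]=aU$, Jensen's inequality and Gaussian concentration give
\[\E\exp\sup_vF(Uv)\le\E e^{\Phi(G)}\le\exp\big(\E\Phi(G)+L^2b/(2a^2)\big).\]
Write $F(x)=\sup_\xi\{\langle\xi,x\rangle-F^*(\xi)\}$, where $\xi$ ranges over a subset of $LB$. We have
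\[\|\xi v^\top-\xi'v'^\top\|_F^2\le2b\|\xi-\xi'\|_2^2+2L^2\|v-v'\|_2^2 .\]
So the increments of the process $\langle\xi,Gv\rangle$ are dominated by those of $\sqrt{2b}\langle\xi,g\rangle+\sqrt2L\langle v,g'\rangle$, where $g'$ is an independent copy of $g$. The Sudakov--Fernique inequality, which allows the two processes a common nonzero mean, yields
\[\E\Phi(G)\le\E F(\sqrt{2b}\,g/a)+\sqrt2Lb/a .\]
Take $s=2b/a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We may assume that $b\ge D$. Set $\beta=(c+28)b$. The shared randomness consists of the matrix $U$, a uniform $\theta\in[0,1/N)^d$, and a uniform seed and key for each node, all independent. The parties replace each vector $x$ by $\bar x=Ux+\theta$, and invert this map on the output. In this proof $z$ denotes the codeword before inversion.

The encoder checks, from the leaves upwards, whether every node is good for $\bar x$, stopping at the first failure. Call this event $\mathcal G$. It has probability at least $1-d^{-c-1}$ by Lemma~\ref{lem:good}. On $\mathcal G$, the encoder picks $z$ uniformly from $\cL_{\rm root}(\bar x,0)$. Otherwise it picks the grid point nearest to $\bar x$. It sends the color of $z$, which has $O(b)$ bits. Let $r=\bar x-z$.

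\paragraph{The distribution of the error.} Given $U$, the vector $\bar x$ is uniform modulo the grid. Translating all codebooks by a grid vector only adds constants to the uniform seed entries $\alpha'$. Hence the family of sets $\bar x_u-Z_u$ is independent of $U$, and so is the pair $(r,\mathcal G)$. The final error $-U^\top r$ is therefore rotation-invariant, and has length at most $10\sqrt d$. This proves part 1.

Every grid point lies in a given codebook $Z_u$ of level $j$ with probability $\rho_jN^{-2^j}$. Averaging over $\theta$, for any $F\ge0$,
\begin{equation}\label{eq:intensity}
\E\sum_{z'\in Z_u}F(\bar x_u-z')=\rho_j\int F .
\end{equation}
Moreover, the sets $\bar x_u-Z_u$ for the nodes of one level are independent. On $\mathcal G$, the encoder chooses among at least $N/2$ codewords. So \eqref{eq:density} and \eqref{eq:intensity} show that the law of $r$, restricted to $\mathcal G$, is at most $8$ times the uniform law on $K_D$.

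It remains to bound the number of faulty nodes for all the decoding vectors $\bar x+Uv$, $v\in T$, at once.

\paragraph{Lists that miss the codeword.} Apply Lemma~\ref{lem:rotate} to $F=h(r+\cdot)$ with $L=\sqrt d$, and then Jensen's inequality and Lemma~\ref{lem:heat}. This gives
\[\E\Big[\mathbf 1_{\mathcal G}\exp\sup_{v\in T}h(r+Uv)\Big]\le8\cdot e^{5b}\cdot6e^{7+21b}.\]
By Markov's inequality, the probability that $\mathcal G$ holds and $\sup_vh(r+Uv)>\beta$ is at most $d^{-c-1}$. If $\mathcal G$ holds and the supremum is at most $\beta$, then Lemma~\ref{lem:cell}(d) shows that, for every $v\in T$, at most $t_j$ lists of level $j$ miss $z_u$.

\paragraph{Long lists and collisions.} Fix a level $j$ and put $k=\lfloor t_j\rfloor+1$. Let $S$ be a set of $k$ nodes of that level, if there is one. Let $X_S$ count the tuples $(z'_u)_{u\in S}$ for which some single $v\in T$ has $z'_u\in\cL_u(\bar x+Uv,5D)$ for all $u\in S$. We claim that
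\begin{equation}\label{eq:tuples}
\E X_S\le\Lambda^k .
\end{equation}
The function $H(r')=\sum_{u\in S}h(r'_u)$ is convex and $\sqrt{k2^j}$-Lipschitz. Fix $r'$, and let $\xi$ be a subgradient of $H$ at $r'$. If $H(r'+Uv)\le5Dk$, then $\langle-\xi,Uv\rangle\ge H(r')-5Dk$. Put $\lambda=\sqrt{k2^j/d}\le1$. Applying Lemma~\ref{lem:rotate} to the linear function $\langle-6\xi,\cdot\rangle$ gives
\[\Pr_U\big[\exists v\in T:\ H(r'+Uv)\le5Dk\big]\le\exp\big(30Dk-6H(r')+18b\lambda+72b\lambda^2\big).\]
Since $k>t_j$, we have $b\lambda\le\beta\lambda\le Dk$. So the right side is at most $e^{120Dk}\prod_{u\in S}e^{-6h(r'_u)}$. Sum this over $r'_u\in\bar x_u-Z_u$, using independence, \eqref{eq:intensity} and Lemma~\ref{lem:cell}(b). The result is $\E X_S\le(6\rho_j\vol K_j\cdot e^{120D})^k$, which proves \eqref{eq:tuples}.

If some $v$ makes all the lists in $S$ longer than $M$, then $X_S>M^k$. A union bound over at most $d^k$ sets $S$ bounds the probability of this by $(d\Lambda/M)^k\le d^{-c-2}$.

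Suppose instead that, for some $v$, each list in $S$ contains $z_u$ and another vector with the same fingerprint. These other vectors form a tuple counted by $X_S$. The keys are independent of each other, of $z$, and of the set of counted tuples. So any one tuple collides at all $k$ nodes with probability at most $(d/Q)^k$. The total probability is at most $(d^2\Lambda/Q)^k\le d^{-c-2}$.

\paragraph{Conclusion.} The exceptional events have total probability at most $2d^{-c-1}+2(D+1)d^{-c-2}\le d^{-c}$. Outside them, fix any $v\in T$. Each level $j$ has at most $t_j$ lists that miss the codeword, at most $t_j$ with a collision, and at most $t_j$ longer than $M$. A node is abandoned only if some list in its subtree is longer than $M$, so level $j$ has at most $\sum_{i\le j}t_i\le2t_j$ abandoned nodes. Thus at most $4t_j$ of its nodes are faulty. Since $\|r+Uv\|_2=O(\sqrt d)$, Lemma~\ref{lem:decode} proves part 2.
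\end{proof}

\section{General Norms}

A norm ball of width $b$ can have radius of order $b$, which is too large for Theorem~\ref{thm:width}. We first spend $O(b)$ bits on random linear measurements, to bring every receiver within distance $O(\sqrt b)$ of $x$. This is a quantized, multi-scale use of Milman's low-$M^*$ estimate \cite{Pisier}.

We need the matrix deviation inequality \cite{LMPV}. There is an absolute constant $C_0$ such that, for a $k\times d$ standard Gaussian matrix $G$, a bounded symmetric set $S$ and $t>0$, with probability at least $1-2e^{-t^2}$,
\[\sup_{v\in S}\big|\|Gv\|_2-\sqrt k\|v\|_2\big|\le C_0\big(w(S)+t\rad(S)\big).\]

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Rescale the inputs so that $y\,\E\|g\|_*=b$. Then $T=\{v:\|v\|\le y\}$ has $w(T)=b$, and hence $\rad(T)\le2b$.

Apply the inequality with $S=3T\cap(12C_0b/\sqrt k)B$ and $t=\sqrt k/(4C_0)$. The deviation on $S$ is then at most $6C_0b$. Longer vectors of $3T$ can be scaled down to length exactly $12C_0b/\sqrt k$. So, with probability $1-2e^{-\Omega(k)}$,
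\begin{equation}\label{eq:dev}
\big|\|Gv\|_2-\sqrt k\|v\|_2\big|\le\tfrac12\sqrt k\|v\|_2+6C_0b\qquad\text{for all }v\in3T .
\end{equation}
We use one stage for each $k=k_0,2k_0,4k_0,\dots$, stopping at the first $k\ge b$. Each stage has its own shared matrix $G$. For a suitable $k_0=\Theta(\log d)$, inequality \eqref{eq:dev} holds in all stages with probability at least $1-d^{-c-1}$. Assume that it does, and let $\tilde x\in x+T$ be arbitrary.

The receiver maintains an estimate $x'\in x+3T$, initially $\tilde x$. In each stage, the sender quantizes $Gx\in\R^k$ by Theorem~\ref{thm:det}, with error $b$. The receiver decodes using $Gx'$, and obtains $p$ with $\|p-Gx\|_2\le b$. We check below that the tolerance suffices. The convex function
\[x''\mapsto\max\big\{\|x''-\tilde x\|/y,\ \|Gx''-p\|_2/b\big\}\]
has value at most $1$ at $x$. The receiver replaces $x'$ by a point where its value is at most $2$. The ellipsoid method \cite{GLS} finds one in time $\poly(d,\log\kappa)$, because the outer and inner radii of $T$ have ratio $O(\kappa d)$, and \eqref{eq:dev} bounds $G$ on $T$. We cap the computation at this time bound.

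The new estimate has $x'-x\in3T$ and $\|G(x'-x)\|_2\le3b$. By \eqref{eq:dev},
\[\|x'-x\|_2\le C_1b/\sqrt k,\qquad C_1=6+12C_0 .\]
By \eqref{eq:dev} for the next stage, that stage needs tolerance only $O(b)$. It thus has $q=O(1)$ and costs $O(k)$ bits. The first stage needs tolerance $O(b\sqrt{k_0})$ and costs $O(k_0\log k_0)$ bits. The total is $O(b)$.

After the last stage, $x'-x$ lies in the fixed set $3T\cap C_1\sqrt b\,B$, whose width and squared radius are $O(b)$. Now quantize $x$ by Theorem~\ref{thm:width}, with fresh randomness, parameter $O(b)$ and failure probability $d^{-c-1}$, and decode using $x'$. The error is rotation-invariant and has Euclidean length $O(\sqrt d)$. It therefore has mean zero, and
\[(\E\|z-x\|^2)^{1/2}=O\big((\E\|g\|^2)^{1/2}\big)=O\big(\kappa d/\E\|g\|_*\big)=O(\kappa\,yd/b).\qedhere\]
\end{proof}

\section{Mean Estimation Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
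We use the reduction of \cite[Section 7]{DGMAA}. A uniformly random machine $i$ encodes its input. The message is relayed along a binary tree, and each machine decodes it with its own input. The vector $x_i$ has expectation $\mu$ and lies within $y$ of $\mu$. So $\mathit{EST}=z$ is unbiased, and its variance is at most $2y^2+2\E\|z-x_i\|^2$.

The first bound follows from Theorem~\ref{thm:det} with $q=b/d$ and $\epsilon=y/q$. The third follows from Theorem~\ref{thm:norm}. For the second, divide all inputs by
\[\sigma=y\max\big\{1/\sqrt b,\ \sqrt{2\ln n}/b\big\}.\]
The set $T=\{(x_j-x_i)/\sigma:1\le j\le n\}$ has $\rad(T)\le\sqrt b$ and $w(T)\le(y/\sigma)\sqrt{2\ln n}\le b$. Theorem~\ref{thm:width} then gives squared error $O(\sigma^2d)$.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\mathcal B$ be the open unit ball of the norm, and let $\Omega$ be a large cube. Fix the randomness so that the guarantee holds for inputs filling at least half the volume of $\Omega$. Let $S_{m,z}$ be the set of those inputs that produce the message $m$ and the point $z$.

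Since $\vol S_{m,z}\le\vol(\epsilon\mathcal B)$, the Brunn--Minkowski inequality gives
\[\vol(S_{m,z}+q\epsilon\mathcal B)\ge(1+q)^d\vol S_{m,z}.\]
Given $m$, every point of $S_{m,z}+q\epsilon\mathcal B$ is decoded to $z$. These open sets are therefore disjoint for distinct $z$, and only countably many are nonempty. Summing over $z$ and $m$,
\[2^b\vol(\Omega+q\epsilon\mathcal B)\ge\tfrac12(1+q)^d\vol\Omega .\]
Let the side of $\Omega$ tend to infinity.
\end{proof}

\section{Conclusions}

In Euclidean space, the optimal trade-off between communication and error for exact agreement can be reached in polynomial time, down to messages of $O(\log^2d)$ bits. Several questions remain. Our running times are polynomials of high degree, and we make no claim about practical performance. Our codebook is a filtered cubic lattice rather than a lattice, so we bypass the question from \cite{DGMAA} of finding lattices with both a good covering-to-packing ratio and fast algorithms. Finally, we do not know whether the term $\log^2d$ in Theorem~\ref{thm:det} can be lowered to $\log d$, or whether the factor $\kappa$ in Theorem~\ref{thm:norm} can be removed, even for $\ell_1$.

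\end{document}
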